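# A Short Proof of Local Trainability for Mixed IQP-QCBMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed IQP-QCBM is a quantum circuit Born machine (QCBM) whose output is a weighted mixture of instantaneous quantum polynomial-time (IQP) circuits, called branches. Lee and Kim proved that, with polynomially many branches, it has no local barren plateau at the data-agnostic initialization and, under two assumptions on the data, at the global and cluster initializations. Their proof rests on a general theorem that converts curvature into variance using bounds on higher derivatives. We give a short, self-contained proof that needs no such conversion. As a function of a single one-body angle, the loss is a trigonometric polynomial with five terms. Its highest coefficient depends neither on the target nor on the other branches, and interpolation at five points turns this coefficient into a variance bound. The argument covers all three initializations at once and assumes nothing about the data. For $n$ qubits and $L$ branches, it gives variance $\Omega(n^{-6}L^{-4})$ on a patch of half-width $\Theta(n^{-1/2})$. The curvature estimates of Lee and Kim follow by differentiating the same polynomial.

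## I. Introduction

Quantum circuit Born machines (QCBMs) model data by the measurement outcomes of a parametrized circuit [1, 2]. One obstacle to training them is the barren plateau, on which the loss and its gradients concentrate exponentially in the number of qubits [3]. For instantaneous quantum polynomial-time (IQP) circuits, the maximum mean discrepancy (MMD) loss can be estimated classically [4, 5]. The estimate has only inverse-polynomial precision, so the initialization must still avoid a plateau.

Lee and Kim [6] studied this problem for the *mixed IQP-QCBM*, a weighted version of the ancilla construction of Slim *et al.* [7]. Their main result, Theorems 1 and 2 of Ref. [6], is local trainability at three initializations. At each one they bound a second derivative of the loss from below, and they conclude that the loss variance on a small patch is inverse-polynomial.

The passage from curvature to variance carries much of the work. It is imported from Theorem 2 of Lerch *et al.* [8], which extends the Taylor-remainder analysis of Mhiri *et al.* [9] to nonlinear losses. To apply it, one must bound the derivatives of every even order in one angle, as well as the mixed fourth derivatives. The curvature also depends on the target, and assumptions on the data are used to keep it from cancelling. Other analyses meet the same dependence. Shen *et al.* [10] average their lower bound over an ensemble of targets. De Luca *et al.* [11] use Stein's lemma to bound the gradient variance under Gaussian initialization by a mean curvature, which they assume does not cancel.

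We replace the curvature by a Fourier coefficient in which the target does not appear. Each model correlator is a sinusoid in a given angle, and the loss is quadratic in the correlators. The doubled frequency can therefore come only from the square of the branch containing that angle. Two questions remain: whether its coefficient is large, and whether a large coefficient forces the loss to vary on a short interval.

The first question is settled by $\cos h\ge1-h^2/2$ and $|\sin h|\le|h|$, and the second by Lagrange interpolation. These two steps prove the variance claim for every target. The assumptions of Ref. [6] enter only in its data-dependent curvature estimate, which we also prove.

Several ingredients are known. Sinusoidal dependence on one angle underlies coordinate-wise circuit optimizers [12], and reduction to the variance in one angle is familiar from warm-start analyses [9, 13]. Our interpolation lemma is an elementary inequality of Turán type [14]. Xu *et al.* [15] use a similar second-moment estimate to analyze a classical sampler. The curvature calculation condenses that of Refs. [6, 8]. What is new, to our knowledge, is the use of the target-independent harmonic as the certificate of trainability.

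Section II fixes the model, and Sec. III states the results. Sections IV and V contain the discussion and conclusion. The complete proof is in Appendix A, and Appendix B proves a corollary. Neither uses any result from the references.

## II. Mixed IQP-QCBM

This section recalls the setting of Ref. [6].

### A. The IQP-QCBM and its correlators

Fix a graph with vertex set $[n]$ and edge set $E$. A branch applies

$$
U(\boldsymbol\theta)=\exp\Big(i\sum_j\theta_jX_j+i\sum_{\{j,k\}\in E}\theta_{jk}X_jX_k\Big)
$$

to $|0^n\rangle$. We write $\theta_{kj}=\theta_{jk}$ and set $\theta_{jk}=0$ off the graph. For $A\subseteq[n]$, the correlator is $z_A(\boldsymbol\theta)=\langle0^n|U^\dagger Z_AU|0^n\rangle$, where $Z_A=\prod_{k\in A}Z_k$. With independent uniform signs $s_1,\dots,s_n\in\{\pm1\}$,

$$
z_A(\boldsymbol\theta)=\mathbb E_s\prod_{k\in A}\cos(2\theta_k+h_{k,A}),
\qquad
h_{k,A}:=2\sum_{k'\notin A}\theta_{kk'}s_{k'}. \tag{1}
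$$

This is a form of the standard IQP correlator formula [4, 5]. Appendix A.1 derives it.

### B. The mixture and its low-body MMD loss

The mixed model has $L$ branches with angles $\Theta=(\boldsymbol\theta^{(0)},\dots,\boldsymbol\theta^{(L-1)})$ and fixed weights $\pi_\ell\ge0$ summing to one. Let $t_A$ be the mean of $(-1)^{\sum_{k\in A}y_k}$ over target strings $y$. The squared MMD for the Gaussian kernel of bandwidth $\sigma$ is [16]

$$
\mathcal L(\Theta)=\sum_{A\subseteq[n]}w_A\big(z_A(\Theta)-t_A\big)^2,
\qquad
z_A(\Theta)=\sum_\ell\pi_\ell\,z_A(\boldsymbol\theta^{(\ell)}), \tag{2}
$$

where $w_A=p^{|A|}(1-p)^{n-|A|}$ and $p=\frac12(1-e^{-1/(2\sigma^2)})$. Thus $w_A$ is the law of a random set that contains each qubit independently with probability $p$. Put

$$
\kappa:=(1-p)^{n-1},\qquad w_1:=w_{\{j\}}=\kappa p .
$$

We work in the low-body regime $\sigma=\Theta(\sqrt n)$, where $p=\Theta(1/n)$, $\kappa=\Theta(1)$ and $w_1=\Theta(1/n)$.

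### C. Initialization strategies

We call $\Theta^\star$ a *product center* if all its two-body angles vanish. Each scheme of Ref. [6] has such a center.

1. The *data-agnostic* center has $\theta_j^{(\ell)}=\pi/4$ and $\pi_\ell=1/L$.
2. The *global* center has $\cos2\theta_j^{(\ell)}=t_{\{j\}}$ in every branch. We allow any weights.
3. The *cluster* center partitions the training set $\mathcal D$ into groups $C_\ell$ with moments $t_A^{(\ell)}$. It has $\cos2\theta_j^{(\ell)}=t_j^{(\ell)}:=t_{\{j\}}^{(\ell)}$ and $\pi_\ell=|C_\ell|/|\mathcal D|$.

In the last two schemes the target is the empirical distribution of $\mathcal D$. Taking $C_\ell=\mathcal D$ for the global scheme, both satisfy

$$
\sum_\ell\pi_\ell\,t_A^{(\ell)}=t_A\qquad\text{for all }A. \tag{3}
$$

## III. Locally trainable initializations

Let $\operatorname{Var}_r[\mathcal L]$ be the variance of the loss when every branch angle of $\Theta^\star$ receives independent uniform noise from $[-r,r]$. As in Refs. [6, 8], the center is *locally free of barren plateaus* if $\operatorname{Var}_r[\mathcal L]=\Omega(1/\mathrm{poly}(n))$ for an inverse-polynomial $r$.

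### A. Trainability at every product center

**Theorem 1** (Local trainability for every target). *Let the graph, the target and the branch weights be arbitrary, and let $\Theta^\star$ be a product center. For every branch $\ell$ and every $0<r\le\frac14\sqrt{\kappa/n}$,*

$$
\operatorname{Var}_r[\mathcal L]\ \ge\ \Big(\frac{\pi_\ell^2\,w_1}{8}\Big)^2\Big(\frac{2r}{5}\Big)^8. \tag{4}
$$

*Since some branch has $\pi_\ell\ge1/L$, the variance is $\Omega(r^8n^{-2}L^{-4})$. For $L=O(\mathrm{poly}(n))$, every product center is therefore locally free of barren plateaus.*

*Proof sketch.* Freeze all angles except $x=\theta_j^{(\ell)}$. Everywhere in the patch, the coefficient of $e^{4ix}$ in the loss has modulus at least $\pi_\ell^2w_1/8$. Five values of the loss determine this coefficient, so they cannot all be close to the mean. Appendices A.2 and A.3 give the full proof.

### B. Trainability at the data-agnostic center

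The next statement is Theorem 1 of Ref. [6].

**Theorem 2** (Data-agnostic center). *Let $L=O(\mathrm{poly}(n))$. At the data-agnostic center, for every target and all $j,\ell$,*

$$
\partial^2_{\theta_j^{(\ell)}}\mathcal L=\frac{8w_1}{L^2}=\Omega(1/\mathrm{poly}(n)), \tag{5}
$$

*and the center is locally free of barren plateaus.*

*Proof sketch.* The variance claim is a case of Theorem 1. The curvature comes from the set $A=\{j\}$ alone (Appendix A.4).

### C. Trainability at the global and cluster centers

Lee and Kim impose two conditions on the groups.

**Assumption 1** (Approximate factorization). *For a constant $C$ independent of $n$, and for all $\ell$ and $A$,*

$$
\Big|t_A^{(\ell)}-\prod_{k\in A}t_k^{(\ell)}\Big|\le(C/n)^{|A|/2}.
$$

**Assumption 2** (A witness group). *Some pair $(\ell^\star,j^\star)$ has $\pi_{\ell^\star}=\omega(1/n)$ and $1-\big(t_{j^\star}^{(\ell^\star)}\big)^2=\Theta(1)$.*

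The next statement is their Theorem 2, in its formal version $2'$, with the assumptions removed from the variance claim.

**Theorem 3** (Global and cluster centers). *Let $L=O(\mathrm{poly}(n))$. The global and cluster centers are locally free of barren plateaus. Under Assumptions 1 and 2, they also satisfy*

$$
\partial^2_{\theta_{j^\star}^{(\ell^\star)}}\mathcal L\ \ge\ 8w_1\pi_{\ell^\star}^2\Big[1-\big(t_{j^\star}^{(\ell^\star)}\big)^2\Big]-O(n^{-3})=\Omega(1/\mathrm{poly}(n)). \tag{6}
$$

*Proof sketch.* The variance claim is again a case of Theorem 1. In the curvature, $A=\{j^\star\}$ gives the leading term, and completing a square bounds the others (Appendix A.4).

### D. Perturbation of the compiled angles

For $L=2^a$, label the branches by $\ell\in\{0,1\}^a$. The *compiled angles* $\widetilde\theta_{G,S}$ of the ancilla circuit are defined, for each vertex or edge $G$, by

$$
\widetilde\theta_{G,S}=\frac1L\sum_\ell(-1)^{S\cdot\ell}\theta_G^{(\ell)},
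\qquad
\theta_G^{(\ell)}=\sum_{S\in\{0,1\}^a}(-1)^{S\cdot\ell}\,\widetilde\theta_{G,S}. \tag{7}
$$

The experiments of Ref. [6] perturb the compiled angles independently, a distribution that its theorems do not cover. Our argument applies to it as well.

**Corollary 1** (Compiled perturbation). *Let $m_0=n+|E|$, $\rho=\pi/(2\sqrt{Lm_0})$ and $n\ge53/\kappa$. Add independent uniform noise from $[-\rho,\rho]$ to every compiled angle of a product center. Then, for every target and every $\ell$,*

$$
\operatorname{Var}[\mathcal L]\ge\Big(\frac{\pi_\ell^2\,w_1}{16}\Big)^2\Big(\frac\rho5\Big)^8 .
$$

The proof is in Appendix B.

## IV. Discussion

The shorter argument also improves the bounds. Consider the data-agnostic center on the complete graph. The explicit constants in Corollary 1 of Ref. [6] certify a half-width $O((nL)^{-3/2})$, and the resulting variance bound is of order at most $n^{-8}L^{-10}$. Theorem 1 gives half-width $\Theta(n^{-1/2})$ and variance $\Omega(n^{-6}L^{-4})$. The curvature method keeps two advantages. It applies to general losses, and where the curvature is nonzero its bound decays only as $r^4$ when $r\to0$.

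The exponent $8$ in Eq. (4) cannot be lowered for arbitrary targets. Let the target be the all-zero string, with global center $\Theta^\star=0$. Every correlator is then $1-O(\|\Theta\|^2)$, so $\mathcal L=O(\|\Theta\|^4)$ and $\operatorname{Var}_r[\mathcal L]=O(r^8)$ at fixed $n$ and $L$. The whole Hessian vanishes at this center. Hence Theorem 1 could not be obtained from the center curvature.

Like the results it reproves, Theorem 1 concerns the initial loss variance and does not imply that training converges. It does not imply a sampling advantage either: with two-body angles of size $O(n^{-1/2})$, a classical sampler matches each branch to within $O(n^{-2})$ in squared MMD [15]. The results of Ref. [6] on branch diversity and branch-separating gradients address a different question and are not treated here.

## V. Conclusion

Local trainability of the mixed IQP-QCBM follows from one Fourier coefficient in one angle of one branch. Neither the target nor the other branches can cancel this coefficient. A single argument therefore covers all three initializations, with no curvature-to-variance theorem and no assumption on the data.

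## Appendix A: Trainability of the mixed IQP-QCBM: proofs

### 1. The loss as a function of one angle

*Correlators.* The generators that anticommute with $Z_A$ are $X_k$ with $k\in A$, and $X_kX_{k'}$ with $k\in A$ and $k'\notin A$. The others commute with it. Hence

$$
U^\dagger Z_AU=\exp\Big[-2i\sum_{k\in A}X_k\Big(\theta_k+\sum_{k'\notin A}\theta_{kk'}X_{k'}\Big)\Big]Z_A .
$$

The state $|0^n\rangle$ is fixed by $Z_A$, and in it the $X_k$ are distributed as independent uniform signs $s_k$. So $z_A=\mathbb E_s\prod_{k\in A}e^{-is_k(2\theta_k+h_{k,A})}$. The $h_{k,A}$ involve only signs outside $A$, and averaging over the signs inside $A$ gives Eq. (1).

*One angle.* Fix a branch $\ell$ and a qubit $j$, and freeze every angle except $x=\theta_j^{(\ell)}$. In Eq. (1) for this branch, $x$ occurs only in the factor $\cos(2x+h_{j,A})$, and only when $j\in A$. Let $P_A\in[-1,1]$ be the product of the other factors, and put

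$$
\alpha_A=\mathbb E_s[P_A\cos h_{j,A}],\qquad
\beta_A=-\mathbb E_s[P_A\sin h_{j,A}]\qquad(j\in A).
$$

Set $\alpha_A=\beta_A=0$ for $j\notin A$. The loss (2) becomes

$$
f(x)=\sum_Aw_A\big[\pi_\ell(\alpha_A\cos2x+\beta_A\sin2x)+b_A\big]^2, \tag{A1}
$$

where $\alpha_A$, $\beta_A$ and $b_A$ do not depend on $x$. The target and the other branches enter only through $b_A$. Expanding the squares gives

$$
f(x)=\sum_{\nu=-2}^{2}f_\nu e^{2i\nu x},
\qquad
f_2=\frac{\pi_\ell^2}{4}\sum_{A\ni j}w_A(\alpha_A-i\beta_A)^2 . \tag{A2}
$$

### 2. The highest coefficient is large

**Lemma 1** (Highest coefficient). *If $\varepsilon:=\sum_k\big(\theta_{jk}^{(\ell)}\big)^2\le\kappa/16$, then $|f_2|\ge\pi_\ell^2w_1/8$.*

*Proof.* Independence of the signs gives $\mathbb E_sh_{j,A}^2\le4\varepsilon$ for every $A\ni j$. From $|\sin h|\le|h|$ we get $\beta_A^2\le4\varepsilon$. From $P_{\{j\}}=1$ and $\cos h\ge1-h^2/2$ we get $\alpha_{\{j\}}\ge1-2\varepsilon$, and so $\alpha_{\{j\}}^2\ge2\alpha_{\{j\}}-1\ge1-4\varepsilon$.

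Drop the other $\alpha_A^2$, and use $\sum_{A\ni j}w_A=p$ and $w_1=\kappa p\le p$:

$$
\sum_{A\ni j}w_A(\alpha_A^2-\beta_A^2)\ \ge\ w_1(1-4\varepsilon)-4p\varepsilon\ \ge\ w_1-8p\varepsilon\ \ge\ \frac{w_1}2 .
$$

By Eq. (A2), $\operatorname{Re}f_2$ is $\pi_\ell^2/4$ times the left side. ∎

### 3. A large highest coefficient implies a large variance

**Lemma 2** (Five-point bound). *Let $f(x)=\sum_{\nu=-2}^2f_\nu e^{2i\nu x}$ be real-valued, and let $x$ be uniform on an interval of length $2r$, where $0<r\le1$. Then $\operatorname{Var}[f]\ge(2r/5)^8|f_2|^2$.*

*Proof.* Let $\mu=\mathbb Ef$ and $\eta=2r/5$. We have $e^{4ix}(f(x)-\mu)=Q(e^{2ix})$, where $Q(\zeta)$ is a polynomial of degree at most four whose $\zeta^4$ coefficient is $f_2$.

For $y$ in the first fifth of the interval, take the nodes $\zeta_k=e^{2i(y+k\eta)}$, $k=0,\dots,4$. Since $2\sin u\ge u$ on $[0,8/5]$,

$$
|\zeta_k-\zeta_{k'}|=2\sin(|k-k'|\eta)\ge|k-k'|\,\eta .
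$$

Lagrange's formula for the leading coefficient gives

$$
|f_2|=\bigg|\sum_{k=0}^4\frac{Q(\zeta_k)}{\prod_{k'\ne k}(\zeta_k-\zeta_{k'})}\bigg|
\le\frac1{\eta^4}\sum_{k=0}^4\frac{|f(y+k\eta)-\mu|}{k!\,(4-k)!}.
$$

Because $\sum_k[k!\,(4-k)!]^{-2}=70/576<1/5$, Cauchy–Schwarz yields

$$
\eta^8|f_2|^2\le\frac15\sum_{k=0}^4\big(f(y+k\eta)-\mu\big)^2 .
$$

The average of the right side over $y$ is $\operatorname{Var}[f]$. ∎

*Proof of Theorem 1.* Take any qubit $j$. Throughout the patch, $\varepsilon\le nr^2\le\kappa/16$. Given all the other angles, $x=\theta_j^{(\ell)}$ is uniform on an interval of length $2r$, with $r\le1/4$. By Lemmas 1 and 2, the conditional variance of $\mathcal L$ is always at least the right side of Eq. (4). The total variance is at least the mean conditional variance. ∎

This also proves the variance claims of Theorems 2 and 3.

### 4. Curvature at the three centers

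At a product center every $h_{k,A}$ vanishes. Thus $\beta_A=0$, and $\alpha_A=\prod_{k\in A\setminus\{j\}}\cos2\theta_k^{(\ell)}$ for $A\ni j$. Write $\tau=\cos2\theta_j^{(\ell)}$ and $e_A=z_A(\Theta^\star)-t_A$. Differentiating Eq. (A1) twice gives

$$
\partial^2_{\theta_j^{(\ell)}}\mathcal L=8\sum_{A\ni j}w_A\Big[(1-\tau^2)(\pi_\ell\alpha_A)^2-\tau e_A\,\pi_\ell\alpha_A\Big]. \tag{A3}
$$

*Proof of Theorem 2.* At the data-agnostic center, $\tau=0$, $\alpha_{\{j\}}=1$, and every other $\alpha_A$ vanishes. So Eq. (A3) equals $8w_1/L^2$. ∎

*Proof of Theorem 3.* By Eqs. (1) and (3),

$$
e_A=\sum_{\ell'}\pi_{\ell'}\Big(\prod_{k\in A}t_k^{(\ell')}-t_A^{(\ell')}\Big).
$$

This vanishes for $|A|=1$. For $|A|\ge2$ and $n\ge C$, Assumption 1 gives $|e_A|\le C/n$.

Take $(\ell,j)=(\ell^\star,j^\star)$, so that $\tau=t_{j^\star}^{(\ell^\star)}$. Completing the square in $\pi_\ell\alpha_A$, as in Refs. [6, 8], shows that each bracket in Eq. (A3) is at least $-\tau^2e_A^2/[4(1-\tau^2)]$. By a union bound, the sets containing $j$ and at least one other qubit have total weight at most $np^2$. Keeping the term $A=\{j\}$ exactly, we obtain

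$$
\partial^2_{\theta_j^{(\ell)}}\mathcal L\ \ge\ 8w_1\pi_\ell^2(1-\tau^2)-\frac{2\tau^2}{1-\tau^2}\,\frac{C^2p^2}{n}.
$$

Under Assumption 2, the subtracted term is $O(n^{-3})$ and the first term is $\omega(n^{-3})$. This is Eq. (6). ∎

## Appendix B: Perturbation of the compiled angles

*Proof of Corollary 1.* Choose a qubit $j$ of minimum degree $d\le2m_0/n$, and let $x=\theta_j^{(\ell)}$.

*Step 1 (small couplings).* By Eq. (7),

$$
\mathbb E\varepsilon=\frac{dL\rho^2}{3}\le\frac{\pi^2}{6n}\le\frac{\kappa}{32}.
$$

Markov's inequality gives $\varepsilon\le\kappa/16$ with probability at least $1/2$.

*Step 2 (a long interval).* The vector $\Theta$ is uniform on a convex body. Given all the other branch angles, $x$ is therefore uniform on an interval $I$. Shifting $x$ by $u$ shifts each of the $L$ angles $\widetilde\theta_{j,S}$ by $\pm u/L$ and fixes the other compiled angles. Hence $|I|\ge\rho$ whenever the noises on these $L$ angles all have modulus at most $\rho(1-\frac1{2L})$. This event has probability $(1-\frac1{2L})^L\ge1/2$, and it is independent of the event in Step 1.

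*Step 3 (conditional variance).* With probability at least $1/4$, the frozen angles thus satisfy both $\varepsilon\le\kappa/16$ and $|I|\ge\rho$. In that case, cut $I$ into equal pieces of length between $\rho$ and $2\rho$. Since $\rho\le1$, Lemmas 1 and 2 give variance at least $(\pi_\ell^2w_1/8)^2(\rho/5)^8$ on each piece, and hence on $I$. Averaging over the frozen angles proves the claim. ∎
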